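\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Longest Paths and the Efficiency of Positive-Debt Scheduling\\ for Live Video Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Earliest Positive-Debt Deadline First (EPDF) policy of Hou and Singh serves $N$ live video streams over unreliable links. It looks only at deadlines and at the signs of the clients' debts, and its one parameter is a frame size. It was proposed as a capacity-achieving policy and was later found to be suboptimal. This paper determines how much of the capacity region it guarantees when the frame size is tuned to the system and its requirements.

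The answer depends on the correlations among the streams. Suppose that $N\ge2$ and that the longest path in a dependency graph of the streams has $\ell$ vertices. In the worst case over finite-state Markov traffic with that graph, the supported fraction of the capacity region is exactly $1/\min\{N,\ell+1\}$, under any tie-breaking rule. This is $1/2$ for independent streams and $1/N$ for arbitrary ones.

We also find the exact worst-case fraction for each profile of workloads. It is the reciprocal of the $N$th harmonic number when workloads are equal. Finally, for long frames and ties broken by client index, we characterize the region supported in each individual system, up to its boundary.
\end{abstract}

\section{Introduction}

An access point that carries live video has two obligations. It must deliver each packet before its playback time, and it must give each viewer enough packets in the long run. Deadlines measure the first obligation, and debts, which record the service owed to each viewer, measure the second. A scheduler has to combine them, preferably without a statistical model of the videos.

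Hou and Singh \cite{HS} have proposed a very simple combination. Every $M$ slots, their EPDF policy adds to each client's debt the airtime that the client requires. In each slot it sends the most urgent packet among the clients whose debts are positive. The policy performs well on their movie traces, and Theorem 4 of \cite{HS} asserts that a suitable $M$ lets it support every vector strictly in the capacity region. Deng et al.\ \cite{Deng} have since reported that it can be strictly suboptimal. This leaves a basic question: what does EPDF guarantee, and which feature of the traffic determines the loss?

In this paper we show that the feature is the longest chain of correlated streams. Join two clients by an edge if their streams may be dependent, and let $\ell$ be the largest number of vertices on a simple path. For $N\ge 2$ clients, the worst-case fraction of the capacity region that EPDF supports, with the best choice of $M$, is
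\[
\frac{1}{\min\{N,\ell+1\}}.
\]
Long frames achieve every smaller fraction, for arbitrary delay bounds and channel reliabilities. Conversely, for every larger fraction, a single system defeats all frame sizes and all tie-breaking rules.

Independent streams therefore get half of the capacity region, however many there are. If one stream is correlated with all the others, and those are mutually independent, the fraction is $1/4$ for all $N\geq 4$. If the streams form a chain, each correlated only with its neighbors, the fraction is $1/N$. The reason is that all debts are replenished at the same time. A client may have to wait until a neighbor's debt is cleared, and these waits add up along a path.

We give two further results. For unrestricted correlations, we determine the exact worst-case fraction as a function of the relative workloads. For an individual system with ties broken by client index, we give a test that decides, apart from boundary cases, whether long frames support a given vector.

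Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} describes the model. Section \ref{sec:frame} estimates the service given in one frame. Section \ref{sec:region} derives the test for individual systems. Section \ref{sec:harmonic} treats workload profiles, and Section \ref{sec:path} proves the longest-path formula. Section \ref{sec:conclusions} closes with an open problem.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar \cite{HBK} have introduced workloads and debts for synchronized periodic traffic, where serving the largest debt first is optimal. Hou and Singh \cite{HS} have extended the model to buffered, variable-bit-rate streams and have defined EPDF. We use their model and their Lyapunov function, the sum of the debts. Deng et al.\ \cite{Deng} have characterized the capacity region for general traffic patterns through Markov decision processes, and have given optimal policies that use the traffic statistics. The observation that EPDF is not optimal is theirs. We know of no earlier work that determines its efficiency ratio or its supported region.

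Efficiency ratios have been studied for policies that use the sizes of the debts. For a single collision domain with reliable links, Kang et al.\ \cite{Kang} obtain a guarantee of $1/2$ for largest deficit first, and Tsanikidis and Ghaderi \cite{TG} obtain $1-(1-1/N)^N$ for a randomized policy. Du and de Veciana \cite{Du} analyze largest deficit first when payoffs are monotone in the priorities. These analyses do not apply to EPDF, which treats a huge debt and a small one alike.

The guarantees of maximal and greedy maximal scheduling are governed by graph parameters, namely the interference degree \cite{Chaporkar} and the local pooling factor \cite{Joo}. Those are parameters of the interference graph. Here the interference graph is complete, and the relevant graph describes the statistics of the arrivals.

Several of our tools are classical. We use Glover's matching rule \cite{Glover} and Loynes' construction of stationary queues \cite{Loynes}. Nested sets that produce harmonic sums are familiar from online load balancing \cite{ANR}. The reachability argument in Section \ref{sec:path} resembles the bound on distance labels in the push--relabel algorithm \cite{GT}.

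\section{System Model}\label{sec:model}

An access point (AP) serves the clients $[N]=\{1,\dots,N\}$ and makes at most one transmission per slot. The numbers of packets generated in a slot are functions of the state of an irreducible finite-state Markov chain, started in its stationary distribution. A packet generated for client $n$ in slot $t$ may be sent during its \emph{window} $[t,t+\tau_n-1]$, whose last slot is its \emph{deadline}. It is \emph{pending} in the slots of its window until it is delivered. Each transmission to client $n$ succeeds independently with probability $p_n>0$, and the AP learns the outcome at once. The AP holds no packets before slot 1.

A throughput requirement $q_n$ corresponds to the \emph{workload} $w_n=q_n/p_n$. A policy \emph{supports} $w=[w_n]$ if, almost surely, the fraction of the first $t$ slots spent on each client $n$ has lower limit at least $w_n$. By the strong law for martingales, this is equivalent to providing the throughputs $[q_n]$; see \cite{HBK}. Since every state has positive stationary probability, the requirement must be met from every initial state. The \emph{capacity region} $\Lambda$ consists of the nonnegative workload vectors that some causal policy supports. A vector is \emph{strictly} in $\Lambda$ if it stays in $\Lambda$ when all its coordinates are slightly increased. For a vector $v$ and a set $S$, we write $v(S)=\sum_{n\in S}v_n$.

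\begin{definition}[EPDF \cite{HS}]
Frame $k$ consists of the slots $(k-1)M+1,\dots,kM$. Debts start at zero. At the start of every frame, the debt of client $n$ grows by $Mw_n$. A transmission to a client changes its debt from $d$ to $(d-1)^+$. A client is \emph{eligible} while its debt is positive. In each slot, EPDF sends a pending packet with the earliest deadline among the eligible clients. If they have no pending packet, it applies the same rule to all clients.
\end{definition}

We call a transmission \emph{paid} if its client is eligible when it is scheduled. Unless stated otherwise, ties are broken by an arbitrary causal rule, which may be randomized.

\begin{definition}
A graph $G$ on $[N]$ is a \emph{dependency graph} of the system if, whenever $A$ and $B$ are disjoint sets with no edge between them, the packet generation processes of the clients in $A$ are jointly independent of those of the clients in $B$.
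\end{definition}

An edge permits dependence but does not require it, so the complete graph is a dependency graph of every system. We call the streams \emph{independent} if the graph without edges is a dependency graph. Independence refers to the stationary law. In particular, two periodic streams whose phases are locked together are dependent.

\section{Deriving the Service in a Frame}\label{sec:frame}

Within a frame, clients lose eligibility one after another. Between two such events, EPDF applies Earliest Deadline First (EDF) to a fixed set of clients. We therefore begin with EDF.

Extend the traffic chain to all slots $t\in\mathbb Z$. Give each packet of client $n$ an independent geometric variable $\gamma$ with mean $1/p_n$, the number of transmissions that it needs. Replace the packet by $\min\{\gamma,\tau_n\}$ unit \emph{tasks} that share its window. Each transmission completes one task, and the packet is pending exactly when one of its tasks is. The task arrivals are stationary and ergodic. There is a constant $C$ such that no slot lies in more than $C$ task windows.

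Order the tasks by deadline, then by client index, then by packet number and attempt number. The \emph{reference rule} always serves the first pending task. We say that \emph{ties are broken by index} when EPDF uses this order.

\begin{lemma}\label{lem:couple}
Run the reference rule twice over the same slots. Suppose that the initial tasks and the arrivals of the first run are subsets of those of the second. Then the pending set of the first run is always contained in that of the second. Consequently, the second run is busy whenever the first is, and a task offered to both runs and served by the second is served no later by the first.
\end{lemma}
\begin{proof}
Arrivals and expirations preserve the inclusion. Suppose that the second run serves a task. If this task is pending in the first run, it comes first there too and is served, so the inclusion persists. If it was offered to the first run but is not pending there, it has already been served.
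\end{proof}

Fix a set $A$ of clients, and run the reference rule on their tasks, starting empty in slot $-m$. By Lemma \ref{lem:couple}, the pending set in any given slot grows with $m$. It has at most $C$ elements, so it stabilizes. We call the limit the \emph{stationary run for $A$}. It obeys the reference rule and is a time-invariant function of the task arrivals of $A$. Define
\[
x_n(A)=\Pr\{\text{the stationary run for $A$ serves $n$ in slot }0\},\qquad f(A)=\sum_{n\in A}x_n(A).
\]
Thus $x_n(A)=0$ for $n\notin A$, and $f(A)\le1$ is the probability that the run is busy.

\begin{lemma}\label{lem:interval}
Let $I$ be an interval of slots, in $b$ of which the stationary run for $A$ is busy.
\begin{enumerate}
\item[(a)] Every schedule serves at most $b+C$ tasks of $A$ in $I$.
\item[(b)] Suppose that, in each slot of $I$, a schedule serves an earliest-deadline pending task of $A$ if there is one. Then it serves at least $b-C$ tasks of $A$ in $I$.
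\item[(c)] If this schedule also breaks ties by index, its service to each $n\in A$ during $I$ differs from that of the stationary run by at most $2C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For unit tasks with interval windows, EDF with any tie-breaking serves the largest possible number of tasks \cite{Glover}. Let $r$ be this number for all tasks of $A$, with windows restricted to $I$. No schedule serves more than $r$. A schedule as in (b) has access to all these tasks except at most $C$ that were generated before $I$, so it serves at least $r-C$. The stationary run is such a schedule. Hence $r-C\le b\le r$, which gives (a) and (b).

For (c), let $y^0_n$ be the service to $n$ when the reference rule starts $I$ with no backlog, and let $y_n$ be the service when it starts with $c_n$ tasks of each client $n$. Here $c(A)\le C$. Lemma \ref{lem:couple} gives $y_n\le y_n^0+c_n$ for all $n$, and $y(A)\ge y^0(A)$. Thus $|y_n-y_n^0|\le C$. Apply this to both the schedule and the stationary run.
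\end{proof}

\begin{lemma}\label{lem:rates}
The rates have the following properties.
\begin{enumerate}
\item[(a)] If $A\subseteq B$, then $f(A)\le f(B)$, and $x_n(A)\ge x_n(B)$ for all $n\in A$.
\item[(b)] If $v\in\Lambda$, then $v(A)\le f(A)$ for all $A$.
\item[(c)] If $A$ and $B$ are disjoint and a dependency graph has no edge between them, then
\[
f(A\cup B)-f(B)\ge f(A)\,(1-f(B)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion in Lemma \ref{lem:couple} passes to the stationary runs for $A\subseteq B$. Hence $f(A)\le f(B)$. Also, a task of $n\in A$ that the run for $B$ serves in $[1,t]$ is served by the run for $A$ by slot $t$, and at most $C$ such tasks are served before slot 1. Dividing by $t$ proves (a). Part (b) follows from Lemma \ref{lem:interval}(a) and the ergodic theorem. For (c), the run for $A\cup B$ is busy whenever the run for $A$ or the run for $B$ is, and these two runs are independent.
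\end{proof}

Now consider one frame of EPDF. Client $n$ is eligible in the first $\theta_nM$ slots of the frame, for some $\theta_n\in[0,1]$, and in no others. Let $s_n$ be its number of paid transmissions in the frame, and let $U=\{n:\theta_n=1\}$. A client outside $U$ has had its debt cleared, so
\begin{equation}\label{eq:cleared}
\theta_n<1\quad\Longrightarrow\quad s_n\ge Mw_n.
\end{equation}
For any nonnegative vector $\theta$, put $A_\theta(u)=\{n:\theta_n>u\}$ and
\[
g_S(\theta)=\int_0^\infty\big[f(A_\theta(u))-f(A_\theta(u)\setminus S)\big]\,du,\qquad
X_S(\theta)=\int_0^\infty\sum_{n\in S}x_n(A_\theta(u))\,du .
\]

\begin{lemma}\label{lem:frame}
For each $M$ there are random variables $\varepsilon_k\ge0$ such that, in frame $k$ and for every $S$,
\begin{equation}\label{eq:any}
s(S)\ge Mg_S(\theta)-\varepsilon_k.
\end{equation}
If ties are broken by index, then also
\begin{equation}\label{eq:index}
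|s(S)-MX_S(\theta)|\le\varepsilon_k.
\end{equation}
Almost surely, $\frac{1}{kM}\sum_{j\le k}\varepsilon_j$ converges to a constant $\eta(M)$ that does not depend on the tie-breaking rule, and $\eta(M)\to0$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Let $D(t)$ be the largest absolute difference between $x_n(A)|I|$ and the service that the stationary run for $A$ gives to $n$ in $I$. The maximum is over all $A$, all $n$, and all intervals $I\subseteq[t,t+2M)$. The ergodic theorem gives $D(0)/M\to0$ almost surely. As $D(0)\le 2M$, it follows that $E\{D(0)\}=o(M)$. Set
\[
\bar D_k=\frac1M\sum_{t=(k-2)M+1}^{(k-1)M}D(t),\qquad \varepsilon_k=2N^2(\bar D_k+C).
\]
The ergodic theorem, applied to $D(t)$, gives the stated limit with $\eta(M)=2N^2(E\{D(0)\}+C)/M$.

Every $t$ in this sum has frame $k$ inside $[t,t+2M)$, so $\bar D_k$ bounds the differences for all intervals in frame $k$. The slots of the frame with a nonempty eligible set split into at most $N$ intervals $I$, on each of which this set is a constant $A$. By Lemma \ref{lem:interval}(b), the clients in $A$ receive at least $f(A)|I|-N\bar D_k-C$ transmissions in $I$. By Lemma \ref{lem:interval}(a), at most $f(A\setminus S)|I|+N\bar D_k+C$ of them go to $A\setminus S$. Subtracting and summing over the intervals gives \eqref{eq:any}. If ties are broken by index, Lemma \ref{lem:interval}(c) shows that the paid service to each $n$ in $I$ is within $\bar D_k+2C$ of $x_n(A)|I|$. This gives \eqref{eq:index}.
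\end{proof}

The proof in \cite{HS} argues that no schedule reduces the total debt in a frame by more than EPDF does. Its exchange step overlooks that serving a client now may exhaust that client's debt, and so make a later transmission unpaid. We use a different condition. It is enough that some set containing all the unfinished clients receives more than its requirement. Write $w_{\min}$ for the smallest positive coordinate of $w$.

\begin{lemma}\label{lem:drift}
Let $w\ne0$ and $\kappa>1$. Suppose that, for every $M$, each frame $k$ with $U\neq\emptyset$ has a set $S\supseteq U$ with $s(S)\ge\kappa Mw(S)-\varepsilon_k$. Then EPDF supports $w$ for all sufficiently large $M$.
\end{lemma}
\begin{proof}
Let $L(k)$ be the total debt at the end of frame $k$. All of it belongs to $U$, so $L(k)=0$ if $U$ is empty. Each paid transmission to a client, except possibly its last in the frame, reduces its debt by exactly one. So if $U$ is nonempty,
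\[
L(k)\le L(k-1)+Mw(S)-s(S)+N.
\]
Every client in $U$ has a positive workload, so $w(S)\geq w_{\min}$. In both cases,
\[
L(k)\le(L(k-1)+\xi_k)^+,\qquad\text{where }\ \xi_k=\varepsilon_k+N-(\kappa-1)Mw_{\min}.
\]
Hence $L(k)\le\max_{0\le j\le k}\sum_{i=j+1}^k\xi_i$. For large $M$, the averages of $\xi_i$ converge almost surely to a negative number, so $L(k)=o(k)$. Client $n$ receives at least $kMw_n-L(k)$ transmissions in the first $k$ frames, which proves the lemma.
\end{proof}

\section{Fixed Tie-Breaking: Characterization of the Supported Region}\label{sec:region}

In this section only, we assume that ties are broken by index and that every stream has a positive packet rate. Then $f(A)>0$ for each nonempty $A$.

Given $w\ne0$, consider the following deterministic process. Client $n$ starts with the balance $w_n$. While $A$ is the set of clients with positive balances, the balance of each $n\in A$ falls at rate $x_n(A)$. Let $\theta^w_n$ be the time at which the balance of $n$ reaches zero, and define the \emph{clearing time} $T(w)=\max_n\theta_n^w$. Computing $T(w)$ requires the EDF rates of at most $N$ sets. We show that it decides whether long frames support $w$.

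\begin{lemma}\label{lem:compare}
If $\theta'_n\ge\theta_n$ for $n\in S$ and $\theta'_n\le\theta_n$ for $n\notin S$, then $X_S(\theta')\ge X_S(\theta)$.
\end{lemma}
\begin{proof}
Fix $u$, and let $A=A_\theta(u)$, $A'=A_{\theta'}(u)$ and $B=A\cup A'$. Then $B\cap S=A'\cap S$ and $B\setminus S=A\setminus S$. By Lemma \ref{lem:rates}(a),
\[
\sum_{n\in S}x_n(A')\ge\sum_{n\in S}x_n(B)=f(B)-\sum_{n\in A\setminus S}x_n(B)\ge f(A)-\sum_{n\in A\setminus S}x_n(A)=\sum_{n\in S}x_n(A).
\]
Integrate over $u$.
\end{proof}

\begin{theorem}\label{thm:region}
Suppose that ties are broken by index and that all packet rates are positive. If $T(w)<1$, then EPDF supports $w$ for all sufficiently large $M$. If $T(w)>1$, then EPDF fails to support $w$ for all sufficiently large $M$.
\end{theorem}
\begin{proof}
Write $T=T(w)$ and $\theta^*=\theta^w/T$. Then $\max_n\theta_n^*=1$, and $X_S(\theta^*)=w(S)/T$ for every $S$.

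First let $T<1$. In a given frame, take $S=\{n:\theta_n\ge\theta_n^*\}$, which contains $U$. By \eqref{eq:index} and Lemma \ref{lem:compare}, $s(S)\ge Mw(S)/T-\varepsilon_k$. Lemma \ref{lem:drift} applies with $\kappa=1/T$.

Now let $T>1$. Put $c=(1-1/T)w_{\min}$, and choose a client $m$ with $\theta_m^*=1$. Consider a frame with $\varepsilon_k<cM$, and let $S=\{n:\theta_n<\theta_n^*\}$. Every $n\in S$ has $w_n>0$ and $\theta_n<1$. By \eqref{eq:cleared}, \eqref{eq:index} and Lemma \ref{lem:compare},
\[
Mw(S)\le s(S)\le Mw(S)/T+\varepsilon_k,
\]
which forces $S$ to be empty. Hence $\theta\ge\theta^*$ and $\theta_m=1$, so all transmissions to $m$ in this frame are paid. By Lemma \ref{lem:compare}, $X_{\{m\}}(\theta)\le X_{\{m\}}(\theta^*)$, so there are at most $Mw_m/T+\varepsilon_k$ of them. In any other frame, $m$ receives at most $M\le\varepsilon_k/c$ transmissions. Its long-run share of the slots is therefore at most $w_m/T+(1+1/c)\eta(M)$. This is below $w_m$ for large $M$.
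\end{proof}

If $f([N])=\sum_nf(\{n\})$, then plain EDF gives each client as much as it could get alone, and debts are not needed. For independent streams of which none can fill the channel alone, long frames lose capacity in every other case.

\begin{corollary}
Suppose that ties are broken by index, that the streams are independent, and that $0<f(\{n\})<1$ for all $n$. If $f([N])<\sum_nf(\{n\})$, then there is a vector strictly in $\Lambda$ that EPDF fails to support for all sufficiently large $M$.
\end{corollary}
\begin{proof}
Choose $n$ with $x_n([N])<f(\{n\})$. Give $n$ strict priority and serve it by the reference rule. Offer each remaining slot to another client, chosen uniformly at random. Client $n$ gets the share $f(\{n\})$ by Lemma \ref{lem:interval}. By Lemma \ref{lem:couple}, it leaves free every slot in which the stationary run for $\{n\}$ is idle. By independence, each other client generates a packet in a positive fraction of these slots. So some $v\in\Lambda$ has all coordinates positive and $v_n=f(\{n\})$.

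In the process defining $T(v)$, the balance of $n$ never falls faster than $v_n$, and at first it falls more slowly. Thus $T(v)>1$. Apply Theorem \ref{thm:region} to $\rho v$, where $1/T(v)<\rho<1$.
\end{proof}

\section{Unrestricted Correlations: A Harmonic Guarantee and Its Tightness}\label{sec:harmonic}

We now return to arbitrary tie-breaking. Given a nonnegative vector $v\ne0$, list its positive coordinates as $v_{(1)}\le\dots\le v_{(m)}$, and define
\[
H(v)=\sum_{j=1}^m\frac{v_{(j)}}{v_{(1)}+\dots+v_{(j)}}.
\]
This number is unchanged when $v$ is scaled, and it is at most $N$. For $N$ equal workloads it is $1+\frac12+\dots+\frac1N$. The increasing order gives the largest sum among all orders. Indeed, if $a\le b$ are adjacent entries and those before them sum to $P$, then placing $a$ before $b$ raises the sum by
\[
\frac{ab}{P+a+b}\Big(\frac1{P+a}-\frac1{P+b}\Big)\ge0.
\]

\begin{theorem}\label{thm:harmonic}
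The following statements hold under every tie-breaking rule.
\begin{enumerate}
\item[(a)] In every system, for every nonzero $v\in\Lambda$ and $0<\rho<1/H(v)$, EPDF supports $\rho v$ for all sufficiently large $M$.
\item[(b)] Let $a$ be a vector with positive coordinates, and let $\rho>1/H(a)$. There are a system and a positive multiple $v\in\Lambda$ of $a$ such that EPDF does not support $\rho v$ for any $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $\sigma=1/H(v)$, and consider a frame with $U\ne\emptyset$. Clients with zero workload are never eligible. Number the others so that $1=\theta_1\ge\dots\ge\theta_m$, and put $\theta_{m+1}=0$. Let $S_j=\{1,\dots,j\}$ and $V_j=v(S_j)$. For $\theta_{i+1}\le u<\theta_i$ we have $A_\theta(u)=S_i$. Lemma \ref{lem:rates}(a) and (b) give
\[
g_{S_j}(\theta)\ge R_j:=\sum_{i\le j}(\theta_i-\theta_{i+1})V_i.
\]
Suppose that $R_j<\sigma V_j$ for all $j$. With the conventions $R_0=0$ and $1/V_{m+1}=0$, summation by parts yields
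\[
1=\sum_{j=1}^m\frac{R_j-R_{j-1}}{V_j}=\sum_{j=1}^mR_j\Big(\frac1{V_j}-\frac1{V_{j+1}}\Big)<\sigma\sum_{j=1}^m\frac{v_j}{V_j}\le\sigma H(v)=1.
\]
This is a contradiction, so $R_j\ge\sigma V_j$ for some $j$. As $R_j>0$, we have $\theta_{j+1}<1$, and hence $U\subseteq S_j$. By \eqref{eq:any}, Lemma \ref{lem:drift} applies to $w=\rho v$ with $\kappa=\sigma/\rho$.

(b) Scale and order $a$ so that $a_1\le\dots\le a_N$ and $\sum_na_n=1$. Put $V_n=a_1+\dots+a_n$. All links are reliable, and time is divided into blocks of $b>N$ slots. For each block, draw $J$ independently with $\Pr\{J=j\}=a_j$. In the first slot of the block, each client $n\ge J$ generates $b$ packets with delay bound $\tau_n=b-n+1$. We call these clients \emph{present}. Client $n$ is present with probability $V_n$, and client $N$ is always present. The policy that serves only client $J$ in each block shows that $v=(1-N/b)a$ lies in $\Lambda$.

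Run EPDF with $w=\rho v$ and any $M$. In each of the first $b-N+1$ slots of a block, all present clients have pending packets. EPDF serves the present eligible client with the largest index, or client $N$ if there is none. Let $Y_n$ be the number of paid transmissions that $n$ would receive in these slots if $J$ were 1. The numbers $Y_n$ are determined before the block begins, and $\sum_nY_n\le b$. If $n$ is present, so are all clients with larger indices, and those with smaller indices do not affect their debts in these slots. Hence $n$ then receives exactly $Y_n$ paid transmissions in them.

For $n<N$, let $z_n$ count all transmissions to $n$ in the block. Let $z_N$ count the paid transmissions to $N$. Then $z_n\le(Y_n+N)\,1(J\le n)$, so
\[
E\Big\{\sum_n z_n/V_n\ \Big|\ \text{earlier blocks}\Big\}\le b+N^2.
\]
By the strong law for bounded martingale differences, the average of $\sum_nz_n/(bV_n)$ over blocks almost surely has upper limit at most $1+N^2/b$.

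Suppose that EPDF supports $w$. For $n<N$, the average of $z_n/b$ has lower limit at least $w_n$. The average of $z_N/b$ has upper limit at least $w_N$. To see this, note that if the debt of $N$ is zero after slot $t$, then $N$ has received at least $w_Nt$ paid transmissions. If this happens only finitely often, then all but finitely many transmissions to $N$ are paid. We conclude that
\[
\rho(1-N/b)H(a)=\sum_nw_n/V_n\le1+N^2/b.
\]
This is false for large $b$, and the choice of $b$ does not depend on $M$.
\end{proof}

\section{The General Case: Longest Paths and the Efficiency Ratio}\label{sec:path}

We now prove the main result. A graph without edges has $\ell=1$.

\begin{theorem}\label{thm:path}
Let $G$ be a graph on $N\ge2$ clients whose longest simple path has $\ell$ vertices, and put $\rho^*=1/\min\{N,\ell+1\}$. The following statements hold under every tie-breaking rule.
\begin{enumerate}
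\item[(a)] In every system with dependency graph $G$, for every $v\in\Lambda$ and $0<\rho<\rho^*$, EPDF supports $\rho v$ for all sufficiently large $M$.
\item[(b)] For every $\rho>\rho^*$, there are a system with dependency graph $G$ and a vector $v\in\Lambda$ such that EPDF does not support $\rho v$ for any $M$. The system has reliable links, periodic traffic, and a common delay bound.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume that $v\neq0$. Since $H(v)\le N$, Theorem \ref{thm:harmonic}(a) covers $\rho<1/N$. It remains to treat $\rho<\sigma:=1/(\ell+1)$. By \eqref{eq:any} and Lemma \ref{lem:drift}, it suffices to find, for each $\theta\in[0,1]^N$ with $U\ne\emptyset$, a set $S\supseteq U$ such that
\begin{equation}\label{eq:goal}
g_S(\theta)\ge\sigma v(S).
\end{equation}
Write $A(u)=A_\theta(u)$. We measure progress through the frame by a clock that counts the airtime left unused by the eligible clients:
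\[
h(u)=\int_0^u\big(1-f(A(z))\big)\,dz,\qquad h_n=h(\theta_n).
\]
If $h(1)\le1-\sigma$, take $S=[N]$. Then $g_S(\theta)=1-h(1)\ge\sigma\ge\sigma v(S)$, as required.

Suppose instead that $h(1)>1-\sigma=\ell\sigma$. Draw an arc from $n$ to $m$ if the two are adjacent in $G$ and $h_m\ge h_n-\sigma$. Let $S$ consist of $U$ and all clients reachable from $U$ along arcs. Each $n\in S$ is reached by a simple path, which has at most $\ell-1$ arcs. Therefore
\begin{equation}\label{eq:height}
h_n\ge h(1)-(\ell-1)\sigma>\sigma\qquad\text{for all }n\in S.
\end{equation}
For $u\in[0,1)$, define
\[
Q(u)=\{n\in S\cap A(u):h(u)\ge h_n-\sigma\},\qquad B(u)=A(u)\setminus S.
\]
No edge of $G$ joins these two sets. Indeed, if $n\in Q(u)$ has a neighbor $m\in A(u)$, then $h_m\ge h(u)\ge h_n-\sigma$, so there is an arc from $n$ to $m$ and $m\in S$. Omitting the argument $u$, we obtain from Lemma \ref{lem:rates} that
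\[
f(A)-f(B)\ \ge\ f(Q\cup B)-f(B)\ \ge\ f(Q)(1-f(B))\ \ge\ v(Q)(1-f(A)).
\]
Integrating over $u$ gives
\[
g_S(\theta)\ge\sum_{n\in S}v_n\int_0^{\theta_n}1\big(h(u)\ge h_n-\sigma\big)\,dh(u).
\]
The function $h$ is continuous and nondecreasing, and $h(0)=0$. By \eqref{eq:height}, each of these integrals equals $\sigma$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of (b)]
We arrange for each client on a path to block the next one for as long as it is eligible. After describing the system, we treat short and long frames separately.

Let $K=\min\{\ell,N-1\}$, so that $\rho^*=1/(K+1)$. Relabel the clients so that $1,\dots,K$ form a path in $G$ and $0$ is one further client. The remaining clients generate no packets and have zero workloads. All links are reliable and all delay bounds equal $\tau$. With $\delta=1/\tau$, we take $\tau$ so large that
\begin{equation}\label{eq:sigma}
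\sigma:=\rho(1-3\delta)>\frac1{K+1}+5\delta.
\end{equation}
Choose primes $P_1,\dots,P_K$ with $P_1\ge\tau^2$ and $P_{i+1}\ge\tau P_i$. If $K=1$, put $M_0=1$. If $K\ge2$, put $M_0=\tau P_{K-1}$, and require also that $P_K\ge3\tau M_0$. Let $\varphi$ be uniform modulo $P_1\cdots P_K$. \emph{Clock $i$} ticks in the slots $t\equiv\varphi\pmod{P_i}$. The residue of $t-\varphi$ modulo $P_1\cdots P_K$ is a stationary irreducible Markov chain, and the clocks are independent by the Chinese remainder theorem. Packets are generated in bursts of $\tau$, as follows.
\begin{itemize}
\item Client 0 generates a burst in every slot.
\item When clock $i$ ticks in slot $t$, client $i$ generates a \emph{main} burst in slot $t$. If $i\ge2$, client $i-1$ generates a \emph{blocking} burst in slot $t-1$.
\item As an exception, if $K\ge2$, client $K-1$ omits a main burst whenever clock $K$ ticks in one of the next $3M_0$ slots.
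\end{itemize}
The stream of client 0 is constant. The stream of client $i\ge1$ depends only on clock $i$ and, if $i<K$, on clock $i+1$. Disjoint sets of clients with no edge between them thus use disjoint sets of clocks, so $G$ is a dependency graph.

Put $\pi_0=1$ and $\pi_i=\tau/P_i$, so that $\pi_{i+1}\le\delta\pi_i$. Consider the policy that gives each slot to the largest $i$ having a main burst whose window contains the slot, and to client 0 if there is none. Since the clocks are independent, client $i$ loses at most a fraction $\sum_{j>i}\pi_j\le2\delta$ of its slots to larger indices. It loses at most a fraction $\delta$ to omitted bursts. Hence $v=(1-3\delta)\pi$ lies in $\Lambda$.

Now run EPDF with $w=\rho v=\sigma\pi$. We ignore the finitely many frames and bursts that begin in the first $P_K$ slots. We use the following property, for $1\le i\le K$.
\begin{quote}
$(*)$ While client $i-1$ is eligible, a packet from a main burst of client $i$ can be sent only in the last slot of its window.
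\end{quote}
To check $(*)$, note that a burst of $\tau$ packets has a pending packet in every slot of its window. So client 0 always has a packet that expires in the current slot, which settles $i=1$. For $i\ge2$, the blocking burst has a strictly earlier deadline than the main burst, and its window covers all of the main window but the last slot.

\emph{Short frames: $M<M_0$.} This case arises only if $K\ge2$. Suppose that clock $K$ ticks in slot $t$. Because of the omitted bursts, client $K-1$ has no pending packet in the $3M_0-\tau\ge2M_0$ slots that end with slot $t-2$. At least $M_0/M$ frames start in these slots. The debt of client $K-1$ therefore grows by at least
\[
M_0\sigma\pi_{K-1}=\sigma\tau^2>\tau,
\]
and it stays eligible throughout the window of its blocking burst. By $(*)$, client $K$ receives at most one transmission per tick. Its share of the slots is at most $\delta\pi_K<w_K$.

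\emph{Long frames: $M\ge M_0$.} We claim that in every frame
\begin{equation}\label{eq:stairs}
\theta_i\ge\frac{i+1}{K+1}\qquad\text{for }0\le i\le K-1.
\end{equation}
By \eqref{eq:cleared}, either $\theta_0=1$ or $\theta_0M\ge s_0\ge\sigma M$, so the claim holds for $i=0$. Let $1\le i\le K-1$. Then $M\ge\tau P_i$, that is, $\tau\le\delta\pi_iM$. Windows of length $\tau$ that repeat with period $P_j$ cover at most $\pi_jm+\tau$ of any $m$ consecutive slots. By $(*)$, each paid transmission to client $i$ is of one of three kinds.
\begin{enumerate}
\item It serves a blocking burst. There are at most $\pi_{i+1}M+\tau\le2\delta\pi_iM$ of these.
\item It uses the last slot of a main window. There are at most $M/P_i+1\le2\delta\pi_iM$ of these.
\item It serves a main burst while $i$ is eligible and $i-1$ is not. There are at most $\pi_iM(\theta_i-\theta_{i-1})^++\tau$ of these.
\end{enumerate}
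Thus $s_i\le\pi_iM[(\theta_i-\theta_{i-1})^++5\delta]$. If $\theta_i<1$, then $s_i\ge\sigma\pi_iM$ by \eqref{eq:cleared}, and \eqref{eq:sigma} gives $\theta_i\ge\theta_{i-1}+1/(K+1)$. This proves \eqref{eq:stairs} by induction.

Client $K$ has only main bursts. By \eqref{eq:stairs}, client $K-1$ can be ineligible only in the last $\lfloor M/(K+1)\rfloor$ slots of a frame. Any fixed slot lies in a window of client $K$ with probability $\pi_K$, and is the last slot of such a window with probability $\delta\pi_K$. By $(*)$, the expected number of transmissions to client $K$ in a frame is at most
\[
\Big(\frac1{K+1}+\delta\Big)\pi_KM<w_KM.
\]
By Fatou's lemma, the requirement of client $K$ is violated with positive probability. So EPDF does not support $w$.
\end{proof}

Part (a) lets the frame size depend on the traffic. The following example shows that this is necessary once two streams may be dependent.

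\begin{example}\label{ex:fixed}
Fix any $M$ and any $\rho>0$. Use the system above with $K=2$, and delete client 0. Take $\tau$ so large that $M_0>M$ and $\rho(1-3\delta)>\delta$. These are the only inequalities on $M$ and $\sigma$ that the argument for short frames uses. Hence EPDF with frame size $M$ fails to support $\rho v$, although $v\in\Lambda$. A frame size fixed in advance therefore guarantees no positive fraction of the capacity region, even for two clients.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have determined what the EPDF policy guarantees under finite-state Markov traffic. With a tuned frame size and $N\geq2$ clients, its worst-case fraction of the capacity region is $1/\min\{N,\ell+1\}$, where $\ell$ counts the vertices on a longest path of the dependency graph. For unrestricted correlations and a workload profile $v$, the fraction is $1/H(v)$. For long frames and ties broken by index, the clearing time describes the supported region of each system up to its boundary.

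The simulations in \cite{HS} show little dependence of long-term throughput on the frame size. Example \ref{ex:fixed} shows that this does not extend to all traffic, but it relies on dependent streams. We leave open whether independent streams are guaranteed a constant fraction of the capacity region for every $M$ that makes all the increments $Mw_n$ integers.

\begin{thebibliography}{99}
\bibitem{ANR} Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms} 18, 1995.
\bibitem{Chaporkar} P. Chaporkar, K. Kar, X. Luo, and S. Sarkar. Throughput and fairness guarantees through maximal scheduling in wireless networks. \emph{IEEE Transactions on Information Theory} 54, 2008.
\bibitem{Deng} L. Deng, C.-C. Wang, M. Chen, and S. Zhao. Timely wireless flows with general traffic patterns: Capacity region and scheduling algorithms. \emph{IEEE/ACM Transactions on Networking} 25, 2017.
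\bibitem{Du} Y. Du and G. de Veciana. Efficiency and optimality of largest deficit first prioritization: Resource allocation for real-time applications. arXiv:1601.06331, 2016.
\bibitem{Glover} F. Glover. Maximum matching in a convex bipartite graph. \emph{Naval Research Logistics Quarterly} 14, 1967.
\bibitem{GT} A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. \emph{Journal of the ACM} 35, 1988.
\bibitem{HBK} I-H. Hou, V. Borkar, and P. R. Kumar. A theory of QoS for wireless. In \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{HS} I-H. Hou and R. Singh. Capacity and scheduling of access points for multiple live video streams. arXiv:1306.2360, 2013.
\bibitem{Joo} C. Joo, X. Lin, and N. B. Shroff. Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks. \emph{IEEE/ACM Transactions on Networking} 17, 2009.
\bibitem{Kang} X. Kang, W. Wang, J. J. Jaramillo, and L. Ying. On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks. \emph{IEEE/ACM Transactions on Networking} 24, 2016.
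\bibitem{Loynes} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society} 58, 1962.
\bibitem{TG} C. Tsanikidis and J. Ghaderi. On the power of randomization for scheduling real-time traffic in wireless networks. arXiv:2001.05146, 2020.
\end{thebibliography}
\end{document}
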